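# On the Use of Mismatches for Design-based Causal Inference with Two-way Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Imai and Kim (2021) argue that the two-way fixed effects (2FE) estimator is not design-based, and trace the difficulty to "mismatches" that reweighting cannot generally remove. We ask when any statistic can adjust exactly for unobserved unit and time confounders without a model for the outcome. We assume that there are no carryover effects and that binary treatments are independent given the confounders. The confounders range over connected open sets, and the propensity score is a continuous function that varies with each of them everywhere. In a panel with any number of units and periods (at least two of each), exact adjustment is then possible if and only if the propensity score is additive under a link whose derivative is the reciprocal of a polynomial of degree at most two. Whenever it is possible, the numerator of a weighted 2FE estimator achieves it, and one coefficient of the polynomial is the weight given to mismatches. If the statistic must compare treated with control outcomes using nonnegative weights, only the logit link remains. In that case it suffices to weight each observation by its number of mismatches.

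**Keywords:** design-based inference, matching, propensity score, unobserved confounding, weighted least squares

## 1 Introduction

Imai and Kim (2021) represent the two-way fixed effects (2FE) estimator as a matching estimator. Some of its comparisons are *mismatches*, which involve observations with the same treatment status. They remove as many of these as possible, find that some remain, and conclude that the estimator rests on additivity of the outcome model. We ask whether the remaining mismatches are of any use. It turns out that the weight given to them helps determine the treatment assignment model under which the estimator is valid for arbitrary outcomes. Standard 2FE corresponds to a linear probability model. Discarding the mismatches corresponds to an arctangent link, and keeping only the mismatches corresponds to the logit.

Our main result is a converse. Suppose that treatments are independent given continuous unit and time confounders, and that the propensity score is a continuous function that varies with both. If any statistic, linear or not, adjusts exactly for the confounders in a panel of any size, then so does one of these weighted 2FE statistics (Theorem 1). We assume no index structure and no differentiability. Both are conclusions of the theorem, as is the two-parameter family of links. Among these links, only the logit permits a comparison of treated and control outcomes with nonnegative weights (Theorem 2).

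Several special cases of the positive result have precedents. Linear propensity scores are known to justify least squares (Angrist 1998; Borusyak and Hull 2024). For the logit, conditioning arguments go back to Rasch (1960) and Rosenbaum (1984). Charbonneau (2017), Graham (2017), and Jochmans (2018) use four-cell configurations to remove fixed effects from logit models, and Jochmans (2017) does so for multiplicative means. The closest causal analysis is that of Arkhangelsky and Imbens (2022). They construct doubly robust panel weights when the assignment model has a sufficient statistic, with the two-way logit as a leading example. Arkhangelsky et al. (2024) reweight 2FE by known or estimated assignment probabilities. These studies begin with an assignment model, while J. Chen (2026) begins with a regression and solves for the designs that justify it. We fix neither, and determine all the propensity functions in our setting for which an exact procedure exists.

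The converse is related to Chamberlain's (2010) characterization of the logit in two-period binary choice models. That result concerns slope coefficients with one-way effects, and it fails with three or more periods (Davezies, D'Haultfœuille, and Mugnier 2023). In our problem, additional units and periods never enlarge the class of models. The proof studies moments that are free of the fixed effects, as in Bonhomme (2012).

## 2 A Family of Weighted Two-way Fixed Effects Estimators

Consider a balanced panel with $N\ge2$ units and $T\ge2$ periods, binary treatments $X_{it}$, and outcomes $Y_{it}$. For a matrix $Z$, units $i\ne j$, and periods $t\ne s$, write
$$\delta_{ij,ts}(Z)=Z_{it}-Z_{is}-Z_{jt}+Z_{js}.$$
The 2FE estimator aggregates such two-by-two comparisons (Strezhnev 2018; Goodman-Bacon 2021; Imai and Kim 2021). Up to the order of rows and columns, three treatment patterns have $\delta_{ij,ts}(X)\neq0$:
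$$\text{type 1: }\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \text{type 2: }\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \text{type 3: }\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$
Type 1 is the usual difference-in-differences comparison. Type 3 uses a continuously treated unit as the comparison.

The two-way matching estimator of Imai and Kim (2021, Proposition 2) matches $(i,t)$ to observations $(i,s)$ and $(j,t)$ of the opposite status, and then adjusts by $(j,s)$. A mismatch occurs if $X_{js}=X_{it}$. The mismatches of that estimator are therefore exactly the comparisons of type 2. Their number at $(i,t)$ is
$$a_{it}=\#\{(j,s): X_{is}=X_{jt}=1-X_{it},\ X_{js}=X_{it}\}.\tag{1}$$

We give the three types real weights $\lambda_1,\lambda_2,\lambda_3$ and collect them in a polynomial,
$$Q(p)=\lambda_1(1-p)^2+\lambda_2\,p(1-p)+\lambda_3\,p^2=A+Bp+Cp^2.\tag{2}$$
Define
$$g(x,y,z,w)=A(x-y-z+w)+B(xw-yz)+C\{xw(y+z)-yz(x+w)\},\tag{3}$$
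and let $g_{ij,ts}=g(X_{it},X_{is},X_{jt},X_{js})$. Substitution shows that $g_{ij,ts}=\lambda_k\operatorname{sign}\delta_{ij,ts}(X)$ for a comparison of type $k$, and that $g_{ij,ts}=0$ for all other patterns. Our statistic and estimator are
$$S_Q(Y)=\sum_{i<j}\sum_{t<s}g_{ij,ts}\,\delta_{ij,ts}(Y),\qquad \hat\beta_Q=\frac{S_Q(Y)}{S_Q(X)},\tag{4}$$
with $\hat\beta_Q=0$ if the denominator vanishes.

This is a weighted 2FE estimator. Because $g$ changes sign when the two units or the two periods are exchanged,
$$S_Q(Y)=\sum_{i,t}c_{it}Y_{it},\qquad c_{it}=\sum_{j\ne i}\sum_{s\ne t}g_{ij,ts},$$
and every row and column of $c$ sums to zero. Hence the regression weights $W_{it}=(2X_{it}-1)c_{it}$ are *balanced*: within each unit and each period, the treated and control observations have equal total weight. The weights of Imai and Kim have the same property and, like ours, can be negative.

For any balanced weights, the normal equations of the weighted regression $Y_{it}=\alpha_i+\gamma_t+\beta X_{it}+e_{it}$ imply $\sum W_{it}(2X_{it}-1)e_{it}=0$. The fixed effects cancel from this equation. Every solution therefore has slope
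$$\frac{\sum_{i,t}W_{it}(2X_{it}-1)Y_{it}}{\sum_{i,t}W_{it}X_{it}},\tag{5}$$
provided that the denominator is nonzero. For our weights this is $\hat\beta_Q$. If $Q\equiv1$, then $c_{it}$ is $NT$ times the doubly demeaned treatment, and $\hat\beta_Q$ is the standard 2FE estimator.

## 3 Design-based Adjustment for Unobserved Confounders

### 3.1 The Assignment Framework

Let $Y_{it}=Y_{it}(X_{it})$, so that there are no carryover or spillover effects, and let $\tau_{it}=Y_{it}(1)-Y_{it}(0)$. Unit $i$ has an unobserved confounder $U_i\in\mathcal U$, and period $t$ has an unobserved confounder $V_t\in\mathcal V$. All expectations condition on the confounders and the potential outcomes. The potential outcomes may depend on the confounders in any way, including through interactions.

**ASSUMPTION 1 (Two-way Assignment).** *Given the confounders and the potential outcomes, the $X_{it}$ are independent, with $\Pr(X_{it}=1)=p_{it}=\pi(U_i,V_t)$.*

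**ASSUMPTION 2 (Continuous and Relevant Confounders).** *The sets $\mathcal U$ and $\mathcal V$ are nonempty connected open subsets of Euclidean spaces, and $\pi:\mathcal U\times\mathcal V\to(0,1)$ is continuous. No function $\pi(\cdot,v)$ or $\pi(u,\cdot)$ is constant on a nonempty open set.*

Assumption 1 describes treatments that switch on and off, and it excludes staggered adoption. Assumption 2 sets aside one-way confounding, for which within-unit or within-period comparisons suffice.

A statistic is any real function $S(X,Y)$ of the data. It may be chosen with knowledge of $\pi$, but not of the confounders.

**DEFINITION 1 (Design-based Statistic).** *A statistic is design-based if, for every value of $(U_1,\dots,U_N,V_1,\dots,V_T)$,*

*(i) $\mathbb E\,S=0$ for all potential outcomes with $\tau\equiv0$, and*

*(ii) $\mathbb E\,S\ne0$ for some potential outcomes in which exactly one $\tau_{it}$ is nonzero.*

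Condition (i) is a finite-sample version of the criterion of J. Chen (2026). Condition (ii) requires the statistic to respond to treatment effects. Every unbiased estimator of a weighted average of the $\tau_{it}$ satisfies both, even if the averaging weights depend on the confounders.

For a linear statistic $\sum c_{it}(X)Y_{it}$, the two conditions say that every $c_{it}$ has mean zero and that some $\mathbb E(c_{it}X_{it})$ is nonzero. Condition (ii) is thus automatic if $\sum c_{it}X_{it}$ is nonnegative and not identically zero. This covers the slope of any least squares regression whose nonnegative weights and other regressors depend only on $X$, provided that the slope is defined for some $X$ and is set to zero otherwise.

### 3.2 The Link Function of a Weighted Estimator

On an open interval where $Q>0$, we call an antiderivative $G$ of $1/Q$ the *link* of $Q$. Put $\kappa=(B^2-4AC)/4$, and let $\sigma$ solve $\sigma''=\kappa\sigma$ with $\sigma(0)=0$ and $\sigma'(0)=1$. Thus $\sigma$ is a rescaled hyperbolic sine, the identity, or a rescaled sine. Finally, let
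$$q_{ij,ts}=\{Q(p_{it})Q(p_{is})Q(p_{jt})Q(p_{js})\}^{1/2}.$$

**PROPOSITION 1 (Exact Bias of the Weighted Statistic).** *Suppose that Assumption 1 holds and that all $p_{it}$ lie in an open subinterval of $(0,1)$ on which $Q>0$. Then*
$$\mathbb E\,S_Q(Y)=\sum_{i,t}\omega_{it}\tau_{it}+\sum_{i<j}\sum_{t<s}q_{ij,ts}\,\sigma\big(\delta_{ij,ts}(G(p))\big)\,\delta_{ij,ts}(Y(0)),\tag{6}$$
*where $\omega_{it}=\mathbb E(c_{it}X_{it})$ and $G$ is applied entrywise. If $G(p_{it})=\mu_i+\nu_t$ for some numbers $\mu_i$ and $\nu_t$, then the second term is zero and*
$$\omega_{it}=\frac{p_{it}(1-p_{it})}{Q(p_{it})}\sum_{j\ne i}\sum_{s\ne t}q_{ij,ts}>0.\tag{7}$$

All proofs appear in Appendix A. Equation (6) is a double robustness property. The bias term vanishes if the untreated outcomes are additive, and it also vanishes if the propensity score is additive on the scale $G$. In the second case, every treatment effect receives positive weight, and the estimating equation that defines $\hat\beta_Q$ is exactly unbiased at
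$$\beta_\omega=\sum_{i,t}\omega_{it}\tau_{it}\Big/\sum_{i,t}\omega_{it}.$$
No propensity score needs to be estimated. Table 1 lists the main examples.

| Comparisons used | $(\lambda_1,\lambda_2,\lambda_3)$ | $Q(p)$ | Link $G(p)$ |
|---|---|---|---|
| All (standard 2FE) | $(1,2,1)$ | $1$ | $p$ |
| Type 1 only | $(1,0,0)$ | $(1-p)^2$ | $p/(1-p)$ |
| Types 1 and 2 | $(1,1,0)$ | $1-p$ | $-\log(1-p)$ |
| Types 2 and 3 | $(0,1,1)$ | $p$ | $\log p$ |
| No mismatches | $(1,0,1)$ | $p^2+(1-p)^2$ | $\arctan(2p-1)$ |
| Mismatches only | $(0,1,0)$ | $p(1-p)$ | $\log\{p/(1-p)\}$ |

**Table 1.** Each weighting of the comparisons is design-based when the propensity score is additive under the corresponding link.

The inverse links solve the Riccati equation $F'=Q(F)$. This equation also governs the means of exponential families with quadratic variance functions (Morris 1982).

### 3.3 The Impossibility of Adjustment under Other Assignment Models

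The statistics $S_Q$ are linear in the outcome and use four observations at a time. One might expect larger blocks or nonlinear methods to handle additional assignment models. The next theorem shows that they handle none.

**THEOREM 1 (Characterization of Design-based Adjustment).** *Suppose that Assumptions 1 and 2 hold, and fix any $N,T\ge2$. The following are equivalent.*

*(a) A design-based statistic exists.*

*(b) There is a polynomial $Q$ of degree at most two, positive on the range of $\pi$, whose link satisfies*
$$G(\pi(u,v))=\mu(u)+\nu(v)\quad\text{on }\mathcal U\times\mathcal V$$
*for some functions $\mu$ and $\nu$.*

*(c) The statistic $S_Q$ is design-based for some $Q$.*

*The polynomial in (b) is unique up to a positive factor, and it can be used in (c).*

Theorem 1 gives an assignment-side counterpart of the conclusion of Imai and Kim, and it applies to every estimator. A researcher who wants exact adjustment without restricting the outcomes must assume additivity of the propensity score, on one of the scales given by Equation (2).

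For example, let $\pi(u,v)=F(u+v)$ on $\mathbb R^2$, where $F$ is a continuous and strictly increasing distribution function. Condition (b) makes $G\circ F$ affine, so $G$ is unbounded at both ends of $(0,1)$. This forces $Q(0)=Q(1)=0$, and $F$ is logistic. No design-based statistic exists under the two-way probit or complementary log-log model, even if the link is known.

Two limits of the theorem should be noted. First, it concerns exact adjustment. It does not preclude consistent estimation as both $N$ and $T$ grow, when the fixed effects themselves can be estimated (Fernández-Val and Weidner 2016).

Second, the proof uses condition (ii) at configurations where all units share one value of $U$ and all periods share one value of $V$. In other words, the statistic must remain informative when there happens to be no confounding. Condition (i) alone is weaker. If $\pi$ has rank two, the determinant of any $3\times3$ block of $X$ has mean zero (see H. Chen and Wu 2026 for related determinant moments), but it is uncorrelated with every $X_{it}$ at those configurations.

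## 4 The Mismatch-weighted Estimator

### 4.1 Nonnegative Weights and the Logit Model

In an ordinary matching or inverse probability weighting estimator, treated outcomes have nonnegative coefficients and control outcomes have nonpositive coefficients. A type 1 comparison violates this rule by adding a control outcome, and a type 3 comparison violates it by subtracting a treated outcome. Only the mismatches respect it.

If we keep only the mismatches, the regression weights are $W_{it}=a_{it}$. The estimator is then the 2FE regression in which each observation is weighted by its count in Equation (1). Figure 1 gives an example.

$$X=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&0\end{pmatrix}\qquad\qquad (a_{it})=\begin{pmatrix}\mathbf 2&1&2&\mathbf 1\\1&\mathbf 2&2&\mathbf 1\\1&1&\mathbf 4&2\end{pmatrix}$$

**Figure 1.** A treatment matrix with three units (rows) and four periods (columns), and its mismatch counts. Treated observations are in bold. In every row and column, the treated and control observations have the same total weight.

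The following theorem allows the weights to be arbitrary functions of the whole treatment matrix.

**THEOREM 2 (Nonnegative Matching Weights Characterize the Logit).** *Suppose that Assumptions 1 and 2 hold, and fix any $N,T\ge2$. The following are equivalent.*

*(a) There are functions $W_{it}(X)\ge0$, not all identically zero, such that $\sum W_{it}(2X_{it}-1)Y_{it}$ satisfies condition (i) of Definition 1 for every value of the confounders.*

*(b) $\operatorname{logit}\pi(u,v)=\mu(u)+\nu(v)$ for some functions $\mu$ and $\nu$.*

*(c) The statistic $\sum a_{it}(2X_{it}-1)Y_{it}$ is design-based.*

*(d) There are balanced weights $W_{it}(X)\ge0$, not all identically zero, with the following property. For every value of the confounders, conditional on $\sum W_{it}>0$, the weighted 2FE estimator (5) is exactly unbiased for an average of the $\tau_{it}$ whose weights are positive and do not depend on the potential outcomes.*

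The implication from (a) to (b) does not follow from inspecting $S_Q$, because some other statistic might have the required signs. The proof rules this out by extending the moment condition to a propensity matrix on the boundary of the unit cube. In particular, even under a correctly specified two-way linear probability model, a linear design-based statistic must sometimes give an outcome a coefficient of the wrong sign.

The weights that we construct for part (d) average over all treatment matrices with the observed row and column totals. The mismatch counts in part (c) are much easier to compute. For them, the estimating equation is exactly unbiased, but the ratio in Equation (4) need not be.

### 4.2 Behavior in Large Panels

The error from taking this ratio is asymptotically negligible, for the mismatch-weighted estimator and for the rest of the family.

**PROPOSITION 2 (Convergence in Panels of Any Shape).** *Consider a sequence of panels with $N,T\ge2$ and $NT\to\infty$. Suppose that Assumption 1 holds with $G(p_{it})=\mu_i+\nu_t$ for a fixed $Q$. Suppose also that the $p_{it}$ lie in a fixed compact subinterval of $(0,1)$ on which $Q>0$, and that the potential outcomes are uniformly bounded. Then*
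$$\hat\beta_Q-\beta_\omega=O_p\big((NT)^{-1/2}\big).$$
*If, in addition, $\varsigma^2=\operatorname{Var}\{S_Q(Y-\beta_\omega X)\}$ is at least a positive constant times $(NT)^3$, then*
$$\frac{\sum_{i,t}\omega_{it}}{\varsigma}\,(\hat\beta_Q-\beta_\omega)\ \xrightarrow{d}\ \mathcal N(0,1).$$

The proposition places no restriction on $N/T$, and either dimension may stay fixed. The limit is centered at zero, so there is no incidental parameter bias to correct.

## 5 Concluding Remarks

We have characterized exact design-based adjustment for continuous unit and time confounders when treatments are conditionally independent. Such adjustment requires an additive propensity score under one of a two-parameter family of links. Each link corresponds to a weighting of the three comparisons that make up the 2FE estimator. From this perspective, removing mismatches changes the assignment model on which the estimator relies. Under the logit, which is the only model that admits nonnegative matching weights, the mismatches are the comparisons to keep.

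The estimand is a positively weighted average effect, which in general differs from the unweighted average. We have not addressed efficiency or variance estimation under heterogeneous effects. It also remains open which assignment models permit exact adjustment when a unit's treatment depends on its own past.

## Appendix A.

### Proof of Proposition 1

We first show that, for $x,y,z,w$ in an open interval where $Q>0$,
$$g(x,y,z,w)=\{Q(x)Q(y)Q(z)Q(w)\}^{1/2}\,\sigma\big(G(x)-G(y)-G(z)+G(w)\big).\tag{A1}$$
Let $\bar Q(x,y)=A+B(x+y)/2+Cxy$. Expanding the right-hand side below verifies that
$$g(x,y,z,w)=(x-y)\bar Q(z,w)-(z-w)\bar Q(x,y).\tag{A2}$$

We use the classical linearization of the Riccati equation. Let $F=G^{-1}$, so that $F'=Q(F)$, and let $\phi=Q(F)^{-1/2}$. Then $\phi'=-Q'(F)\phi/2$. Since $(Q')^2-4CQ=4\kappa$, we obtain $\phi''=\kappa\phi$. Also $F''\phi+2F'\phi'=0$, so $(F\phi)''=\kappa F\phi$.

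Fix $y$, and regard
$$\frac{x-y}{\{Q(x)Q(y)\}^{1/2}}\qquad\text{and}\qquad\frac{\bar Q(x,y)}{\{Q(x)Q(y)\}^{1/2}}$$
as functions of $G(x)$. Both are linear combinations of $\phi$ and $F\phi$, so both solve $f''=\kappa f$. At $x=y$, the first has value 0 and derivative 1, and the second has value 1 and derivative 0. They therefore equal $\sigma(G(x)-G(y))$ and $\sigma'(G(x)-G(y))$, respectively. Equation (A1) now follows from (A2) and the identity $\sigma(d-e)=\sigma(d)\sigma'(e)-\sigma(e)\sigma'(d)$.

The function $g$ is affine in each argument, so independence gives $\mathbb E\,g_{ij,ts}=g(p_{it},p_{is},p_{jt},p_{js})$. Writing $Y_{it}=Y_{it}(0)+\tau_{it}X_{it}$ and applying (A1) proves Equation (6).

Under additivity, the argument of $\sigma$ is zero, so $\mathbb E\,g_{ij,ts}=0$. Differentiating (A1) at such a point gives
$$\frac{\partial g}{\partial x}(p_{it},p_{is},p_{jt},p_{js})=\frac{q_{ij,ts}}{Q(p_{it})}>0.\tag{A3}$$
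Hence $\mathbb E(g_{ij,ts}X_{it})=\operatorname{Cov}(g_{ij,ts},X_{it})=p_{it}(1-p_{it})\,q_{ij,ts}/Q(p_{it})$. Summing over $(j,s)$ proves Equation (7). ∎

### Proof of Theorem 1

Proposition 1 shows that (b) implies (c) with the same $Q$, and (c) clearly implies (a). Suppose that (a) holds. Fix $(u_0,v_0)$ and put $w_0=\pi(u_0,v_0)$.

*Step 1: a rational relation among four propensity scores.* Apply condition (ii) with all $U_i=u_0$ and all $V_t=v_0$. After relabeling, we obtain outcome matrices $y^0$ and $y^1$ that differ only in entry $(1,1)$ and satisfy
$$w_0\,\mathbb E\{S(X,y^1)\mid X_{11}=1\}+(1-w_0)\,\mathbb E\{S(X,y^0)\mid X_{11}=0\}\ne0.$$
By condition (i), $S(X,y^0)$ and $S(X,y^1)$ have mean zero for every value of the confounders. If both were uncorrelated with $X_{11}$ at the present configuration, both conditional expectations above would be zero. Let $h(X)$ be one that is correlated with $X_{11}$.

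The mean of $h$ under a propensity matrix $p$ has the form $p_{11}H_1(p)-H_0(p)$, where $H_0$ and $H_1$ are polynomials that do not involve $p_{11}$. The nonzero correlation means that $H_1\neq0$ at the matrix whose entries all equal $w_0$.

Now set $U_1=u$ and $V_1=v$, and set all other confounders to $u'$ and $v'$. Then $H_0$ and $H_1$ become polynomials $K_0$ and $K_1$ in the three numbers $\pi(u,v')$, $\pi(u',v)$, and $\pi(u',v')$. Moreover, $K_1(w_0,w_0,w_0)\ne0$. Put $R=K_0/K_1$. By continuity, there are open balls $\mathcal U_0\ni u_0$ and $\mathcal V_0\ni v_0$ such that
$$\pi(u,v)=R\big(\pi(u,v'),\pi(u',v),\pi(u',v')\big)\tag{A4}$$
for all $u,u'\in\mathcal U_0$ and $v,v'\in\mathcal V_0$, with a nonzero denominator.

*Step 2: the relation has degree one.* By Assumption 2, the sets $\mathcal Y=\pi(\mathcal U_0,v_0)$ and $\mathcal Z=\pi(u_0,\mathcal V_0)$ are nondegenerate intervals. Define $r(y,z)=R(y,z,w_0)$. Then
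$$\pi(u,v)=r\big(\pi(u,v_0),\pi(u_0,v)\big)\quad\text{on }\mathcal U_0\times\mathcal V_0.\tag{A5}$$
Taking $v=v_0$ or $u=u_0$ gives $r(y,w_0)=y$ and $r(w_0,z)=z$. These equalities hold on intervals, so they are identities of rational functions.

Fix $z=\pi(u_0,v)\in\mathcal Z$. Applying (A4) with the roles of $v$ and $v_0$ exchanged gives
$$y=R\big(r(y,z),w_0,z\big)\quad\text{for all }y\in\mathcal Y.$$
Thus $r(\cdot,z)$ has a rational left inverse. Degrees of rational functions of one variable multiply under composition, so $r(\cdot,z)$ has degree one. Exchanging $u$ and $u_0$ shows in the same way that $r(y,\cdot)$ has degree one for each $y\in\mathcal Y$.

Write $r=P/D$ with $P$ and $D$ coprime in $\mathbb R[y,z]$. By Gauss's lemma they are coprime in $\mathbb R(z)[y]$, so some polynomial combination of them is a nonzero polynomial in $z$ alone. For all but finitely many $z$, the polynomials $P(\cdot,z)$ and $D(\cdot,z)$ therefore remain coprime and keep their degrees in $y$. Since $\mathcal Z$ is infinite, $P$ and $D$ have degree at most one in $y$. By symmetry they have degree at most one in $z$. Also, $D$ divides $K_1(y,z,w_0)$, so $D(w_0,w_0)\ne0$.

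With $\xi=y-w_0$ and $\eta=z-w_0$, we may thus write
$$r-w_0=\frac{n_0+n_1\xi+n_2\eta+k_1\xi\eta}{1+d_1\xi+d_2\eta-k_2\xi\eta}.$$
The identities $r(y,w_0)=y$ and $r(w_0,z)=z$ force $n_0=d_1=d_2=0$ and $n_1=n_2=1$. Hence
$$r-w_0=\frac{\xi+\eta+k_1\xi\eta}{1-k_2\xi\eta}.\tag{A6}$$
This is the known form of a rational formal group law (Coleman and McGuinness 1991), although we have not assumed associativity.

*Step 3: local additivity.* Let $Q(p)=1+k_1(p-w_0)+k_2(p-w_0)^2$. Direct calculation from (A6) gives
$$\frac{\partial r}{\partial y}=\frac{Q(z)}{(1-k_2\xi\eta)^2},\qquad Q(r)=\frac{Q(y)Q(z)}{(1-k_2\xi\eta)^2}.$$
Let $G$ be the link of $Q$ near $w_0$, with $G(w_0)=0$. On a small square around $(w_0,w_0)$, the derivative of $G(r(y,z))-G(y)$ with respect to $y$ is zero. Its value at $y=w_0$ is $G(z)$. Therefore $G(r(y,z))=G(y)+G(z)$. By (A5), $G\circ\pi$ is additive near $(u_0,v_0)$.

*Step 4: uniqueness and global additivity.* Call a polynomial of degree at most two *admissible* at a point if, on a product of balls around the point, it is positive at the values of $\pi$ and its link makes $\pi$ additive. Every point has an admissible polynomial by Step 3.

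Suppose that $Q_1$ and $Q_2$ are admissible at the same point, with links $G_1$ and $G_2$. On a common product of balls, write $G_1\circ\pi=\mu+\nu$. The functions $\mu$ and $\nu$ are continuous and nonconstant, so their ranges contain open intervals. The smooth function $\psi=G_2\circ G_1^{-1}$ satisfies
$$\psi(m+n)-\psi(m+n')-\psi(m'+n)+\psi(m'+n')=0$$
for $m,m'$ in the first interval and $n,n'$ in the second. Differentiating in $m$ and $n$ shows that $\psi''=0$ on an interval. Thus $Q_1/Q_2$ is a positive constant on an interval, and the two polynomials are proportional.

A polynomial that is admissible at a point is admissible at all nearby points. The admissible polynomial with coefficient vector of unit length is therefore locally constant. Since $\mathcal U\times\mathcal V$ is connected, it is a single polynomial $Q$. This polynomial is positive on the range of $\pi$, which is an interval, and $f=G\circ\pi$ is locally additive everywhere.

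Fix $u_0$, and call $v$ and $v'$ equivalent if $f(\cdot,v)-f(\cdot,v')$ is constant near $u_0$. Local additivity makes the equivalence classes open. As $\mathcal V$ is connected, there is only one class. Since $u_0$ was arbitrary, each function $f(\cdot,v)-f(\cdot,v')$ is locally constant on $\mathcal U$, and hence constant. This proves (b) and the uniqueness claim. ∎

### Proof of Theorem 2

Proposition 1 with $Q(p)=p(1-p)$ shows that (b) implies (c), and (c) implies (a). Part (d) also implies (a), once we divide the weights by $\sum W_{it}X_{it}$ whenever this sum is positive. Two implications remain.

*(a) implies (b).* Relabel so that $W_{11}$ is not identically zero, and put $h=(2X_{11}-1)W_{11}$. Condition (i) gives $\mathbb E\,h=0$ for every value of the confounders. Every treatment matrix has positive probability, so
$$\mathbb E\{W_{11}X_{11}\}=\mathbb E\{W_{11}(1-X_{11})\}>0.\tag{A7}$$
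Thus condition (ii) holds, and Theorem 1 supplies a polynomial $Q$ with $G\circ\pi=\mu+\nu$. We show that $Q(0)=0$.

Let $H(p)$ be the polynomial that gives the mean of $h$ under a propensity matrix $p$. The function $g(x,y,z,w)$ is affine in $x$, with slope $Q(w)-C(y-w)(z-w)$. Where this slope is nonzero, let $\rho(y,z,w)$ be the root in $x$. By (A2), $\rho(y,w,w)=y$ and $\rho(w,z,w)=z$.

Let $\theta\in\mathbb R^{N+T-1}$ list the entries in the last row and last column of a matrix. Complete it to a matrix $p(\theta)$ by setting
$$p_{it}=\rho(p_{iT},p_{Nt},p_{NT})\qquad(i<N,\ t<T).$$
By (A1) and (A3), every propensity matrix of the model has this form. The corresponding values of $\theta$ contain an open set. Indeed, the ranges of $\mu$ and $\nu$ contain intervals, and the linear map from the $\mu_i$ and $\nu_t$ to the entries of $G(\theta)$ is onto. The rational function $H(p(\theta))$ vanishes on this open set, so it vanishes wherever $p(\theta)$ is defined.

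Suppose that $A=Q(0)\ne0$. Set every coordinate of $\theta$ equal to $\varepsilon$, except for
$$p_{1T}=\frac{\varepsilon}{2},\qquad p_{N1}=\frac{A\varepsilon}{2A+\varepsilon(B+C\varepsilon)}.$$
For small $\varepsilon>0$, these numbers lie in $(0,1)$ and all the slopes are close to $A$, so $p(\theta)$ is defined. Equation (3) gives $g(0,p_{1T},p_{N1},\varepsilon)=0$, and hence $p_{11}=0$. Every other entry equals $\varepsilon$, $p_{1T}$, or $p_{N1}$, and so lies in $(0,1)$.

Under this propensity matrix, $0=H(p(\theta))=-\mathbb E\,W_{11}$, and every treatment matrix with $X_{11}=0$ has positive probability. Hence $W_{11}=0$ whenever $X_{11}=0$, which contradicts (A7). We conclude that $Q(0)=0$.

The same argument applies to the treatment $1-X$, whose propensity function is $1-\pi$ and whose polynomial is $Q(1-p)$. It gives $Q(1)=0$. Therefore $Q$ is a positive multiple of $p(1-p)$, which proves (b).

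*(b) implies (d).* Let $\mathcal C(X)$ be the set of binary matrices with the same row and column totals as $X$. Under (b), the probability of $X$ is proportional to $\exp\{\sum_{i,t}X_{it}(\mu_i+\nu_t)\}$. It is therefore constant on $\mathcal C(X)$, as in Rasch (1960).

For distinct $X,X'$ in the same class, let $d(X,X')$ count the entries with $X_{it}=1$ and $X'_{it}=0$. This count is positive, and it is symmetric in its arguments because the two matrices have the same total. Set $W=0$ if $|\mathcal C(X)|=1$. Otherwise, define $W$ by
$$(2X_{it}-1)W_{it}=\frac1{|\mathcal C(X)|-1}\sum_{X'\in\mathcal C(X)\setminus\{X\}}\frac{X_{it}-X'_{it}}{d(X,X')}.$$
These weights are nonnegative and balanced, and $\sum W_{it}X_{it}=1$ whenever $|\mathcal C(X)|>1$. The summand is antisymmetric in $(X,X')$, so $(2X_{it}-1)W_{it}$ has mean zero within each class. Conditional on $|\mathcal C(X)|>1$, the mean of the estimator (5) is therefore
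$$\sum_{i,t}\mathbb E(W_{it}X_{it})\,\tau_{it}\Big/\sum_{i,t}\mathbb E(W_{it}X_{it}).$$
With positive probability, $(i,t)$ is a treated entry of a type 2 comparison. Reversing the four treatments of that comparison gives another member of $\mathcal C(X)$, so $W_{it}X_{it}>0$ on this event. All the averaging weights are thus positive. ∎

### Proof of Proposition 2

The estimator and the assumptions are symmetric in units and periods. Transposing where necessary, we may assume that $N\ge T$, so that $N\to\infty$. Put $Z=S_Q(Y-\beta_\omega X)$ and $D=S_Q(X)$. Then $\hat\beta_Q-\beta_\omega=Z/D$ whenever $D\neq0$. By Proposition 1, $\mathbb E Z=0$, $\beta_\omega$ is bounded, and $\mathbb E D=\sum\omega_{it}$ is at least a positive constant times $(NT)^2$.

Changing one treatment affects $(N-1)(T-1)$ bounded terms in each of $Z$ and $D$. By the Efron–Stein inequality, both have variance $O((NT)^3)$. Hence $D/\mathbb ED\to1$ in probability, and $Z/D=O_p((NT)^{-1/2})$.

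For the limit distribution, write $Z=\sum_{i<j}h_{ij}(X_i,X_j)$, where $X_i$ is the treatment history of unit $i$. Changing one of its $2T$ treatments changes $h_{ij}$ by $O(T)$, so $\operatorname{Var}h_{ij}=O(T^3)$. Let $L_i=\mathbb E(Z\mid X_i)$. Then
$$Z-\sum_iL_i=\sum_{i<j}\big\{h_{ij}-\mathbb E(h_{ij}\mid X_i)-\mathbb E(h_{ij}\mid X_j)+\mathbb E\,h_{ij}\big\}.$$
The terms on the right are uncorrelated, and each has variance at most $\operatorname{Var}h_{ij}$. Their sum has variance $O(N^2T^3)=o(\varsigma^2)$. It follows that $\sum_i\operatorname{Var}L_i/\varsigma^2\to1$.

The $L_i$ are independent and have mean zero. Each depends on $T$ independent treatments, and changing one of them changes $L_i$ by $O(NT)$. McDiarmid's inequality gives $\mathbb E L_i^4=O(N^4T^6)$. Therefore $\sum_i\mathbb EL_i^4/\varsigma^4=O(1/N)$. Lyapunov's theorem shows that $Z/\varsigma$ is asymptotically standard normal, and Slutsky's lemma completes the proof. ∎

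## References

Angrist, J. D. 1998. "Estimating the Labor Market Impact of Voluntary Military Service Using Social Security Data on Military Applicants." *Econometrica* 66(2).

Arkhangelsky, D., and G. W. Imbens. 2022. "Doubly Robust Identification for Causal Panel Data Models." *Econometrics Journal* 25(3).

Arkhangelsky, D., G. W. Imbens, L. Lei, and X. Luo. 2024. "Design-Robust Two-Way-Fixed-Effects Regression for Panel Data." *Quantitative Economics* 15(4).

Bonhomme, S. 2012. "Functional Differencing." *Econometrica* 80(4).

Borusyak, K., and P. Hull. 2024. "Negative Weights Are No Concern in Design-Based Specifications." *AEA Papers and Proceedings* 114.

Chamberlain, G. 2010. "Binary Response Models for Panel Data: Identification and Information." *Econometrica* 78(1).

Charbonneau, K. B. 2017. "Multiple Fixed Effects in Binary Response Panel Data Models." *Econometrics Journal* 20(3).

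Chen, H., and Z. Wu. 2026. "Moment Restrictions for Dyadic Network Formation Models with Nontransferable Utility." arXiv:2609.12545.

Chen, J. 2026. "Potential Weights and Implicit Causal Designs in Linear Regression." arXiv:2407.21119, version of July 2026.

Coleman, R. F., and F. O. McGuinness. 1991. "Rational Formal Group Laws." *Pacific Journal of Mathematics* 147(1).

Davezies, L., X. D'Haultfœuille, and M. Mugnier. 2023. "Fixed-Effects Binary Choice Models with Three or More Periods." *Quantitative Economics* 14(3).

Fernández-Val, I., and M. Weidner. 2016. "Individual and Time Effects in Nonlinear Panel Models with Large N, T." *Journal of Econometrics* 192(1).

Goodman-Bacon, A. 2021. "Difference-in-Differences with Variation in Treatment Timing." *Journal of Econometrics* 225(2).

Graham, B. S. 2017. "An Econometric Model of Network Formation with Degree Heterogeneity." *Econometrica* 85(4).

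Imai, K., and I. S. Kim. 2021. "On the Use of Two-Way Fixed Effects Regression Models for Causal Inference with Panel Data." *Political Analysis* 29(3).

Jochmans, K. 2017. "Two-Way Models for Gravity." *Review of Economics and Statistics* 99(3).

Jochmans, K. 2018. "Semiparametric Analysis of Network Formation." *Journal of Business & Economic Statistics* 36(4).

Morris, C. N. 1982. "Natural Exponential Families with Quadratic Variance Functions." *Annals of Statistics* 10(1).

Rasch, G. 1960. *Probabilistic Models for Some Intelligence and Attainment Tests.* Copenhagen: Danmarks Pædagogiske Institut.

Rosenbaum, P. R. 1984. "Conditional Permutation Tests and the Propensity Score in Observational Studies." *Journal of the American Statistical Association* 79(387).

Strezhnev, A. 2018. "Semiparametric Weighting Estimators for Multi-Period Difference-in-Differences Designs." Working paper.
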